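# The worst-case error of time-limited balanced truncation for stable discrete-time systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the error of time-limited balanced truncation can exceed the sum of the neglected time-limited Hankel singular values. For stable minimal systems of large order $n$ and any horizon $\tau>n$, the worst ratio over all systems and reduced orders is $\exp(\Phi(n,\tau)+O(n))$, where $\Phi$ is explicit and of order $n^2$. The error is measured in the induced $\ell_2$ norm inside the time interval. The ratio is $2^{(1+o(1))n^2}$ for $\tau=n+1$ and $e^{(1/2+o(1))n^2}$ for $\tau\gg n^2$, and it is exponentially smaller than both when $\tau$ is of order $n^2$. The upper bound allows any number of inputs and outputs. The lower bound needs only one input, one output and a diagonal state matrix with eigenvalues in $(0,1)$. For stable continuous-time systems the worst ratio is $\exp(n^2/2+O(n))$.

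## 1 Introduction

Let $\mathcal S=(A,B,C)$ be the real system
$$x(k+1)=Ax(k)+Bu(k),\qquad y(k)=Cx(k),\qquad x(0)=0,$$
of order $n\ge2$. Its impulse response is $h(k)=CA^{k-1}B$ for $k\ge1$, and $h(k)=0$ otherwise. Time-limited balanced truncation (TLBT) [2] uses the Gramians
$$P_\tau=\sum_{k=0}^{\tau-1}A^kBB^T(A^T)^k,\qquad Q_\tau=\sum_{k=0}^{\tau-1}(A^T)^kC^TCA^k .$$
It changes coordinates so that both equal $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_n)$ with $\sigma_1\ge\dots\ge\sigma_n$. Keeping the first $r$ states gives the reduced order model (ROM) $\hat{\mathcal S}$, with impulse response $\hat h$.

On an infinite horizon the $h_\infty$ error is at most $2\sum_{j>r}\sigma_j$. For finite $\tau$, Pontes Duff and Kürschner [1] derived an error formula, following continuous-time work in [3]. Their bound in terms of $\sigma_{r+1}$ [1, Theorem 3.2] assumes a stable ROM, involves constants of that ROM, and has an additive remainder. About half of their computed ROMs were unstable, yet these were accurate inside the time interval. This led them to suggest choosing $r$ by the classical rule
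$$2\sum_{j>r}\sigma_j\le\epsilon_{hsv}. \tag{1}$$

We ask what the best possible guarantee for this rule is. Let $\|\mathcal S\|_\tau$ be the spectral norm of the block Toeplitz matrix $[h(i-j+1)]_{i,j=1}^\tau$, which maps $u(0),\dots,u(\tau-1)$ to $y(1),\dots,y(\tau)$. For $\tau>n$ define
$$K(n,\tau)=\sup\frac{\|\mathcal S-\hat{\mathcal S}\|_\tau}{\sum_{j>r}\sigma_j}.$$
The supremum is over all stable minimal systems of order $n$ and all $1\le r<n$ with $\sigma_r>\sigma_{r+1}$.

The closest earlier result is Redmann's continuous-time bound $2c_T\sum_{j>r}\sigma_j$, where $c_T$ depends on the system [4, Corollary 2.3]. Combining it with Denisov's inequality for exponential sums, recorded by Erdélyi [5, (1.5)], gives $c_T\le e^{\pi^2n^2/8}$. The recent extrapolation bounds of Zhang [6] are sharp only up to constants in the exponent, so they do not identify the leading term either. Embree [7] studied unstable poles of projection-based ROMs through the numerical range, with adversarial constructions for moment matching. In TLBT the projection is dictated by the two Gramians, and we know of no published lower bound on the growth of $K(n,\tau)$.

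Define an increasing function $\psi$ on $[0,\infty)$ by
$$\psi\bigl(s\tanh(s/2)\bigr)=\log\cosh s,\qquad s\ge0,$$
and put
$$\Gamma=\binom{\tau+n}{n}\Big/\binom{\tau}{n},\qquad \ell=\tfrac12\log\Gamma,\qquad \Phi=\Phi(n,\tau)=\tau\,\psi(\ell).$$
Our main result, Theorem 4.5, is that for all sufficiently large $n$ and uniformly in $\tau>n$,
$$\log K(n,\tau)=\Phi(n,\tau)+O(n).$$
The following limits result from Stirling's formula and Lemma 2.1.

| Horizon, as $n\to\infty$ | Limit of $n^{-2}\log K(n,\tau)$ |
|---|---|
| $\tau=n+1$ | $\log 2$ |
| $\tau/n\to\alpha>1$ | $\frac\alpha2\left[(\alpha+1)\log(\alpha+1)+(\alpha-1)\log(\alpha-1)-2\alpha\log\alpha\right]$ |
| $n\ll\tau\ll n^2$ | $1/2$ |
| $n^2/\tau\to\gamma\in(0,\infty)$ | $\psi(\gamma/2)/\gamma<1/2$ |
| $\tau\gg n^2$ | $1/2$ |

Thus the remainder and the stability assumption on the ROM can be removed from a singular value bound, but only at the price of this factor. In our examples the ROM is also worse than the zero model, by a factor $\exp(\Phi-O(n\log n))$.

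Section 2 collects elementary estimates and two error bounds. Section 3 proves the upper bound and Section 4 constructs the examples. Section 5 treats rule (1), short horizons and continuous time, and Section 6 concludes.

## 2 Preliminary results

All implied constants are absolute. Unless stated otherwise, $\tau>n$, so a minimal system has positive definite Gramians. We write $\omega(M)$ for the numerical radius of $M$.

The impulse response of the ROM depends only on $(A,B,C)$ and the spectral projector of $P_\tau Q_\tau$ for its $r$ largest eigenvalues. It is therefore continuous in $(A,B,C)$ wherever $\sigma_r>\sigma_{r+1}$. In coordinates with $Q_\tau=I$, TLBT is orthogonal compression to the dominant eigenspace of $P_\tau$.

### 2.1 The exponent

**Lemma 2.1.**

(a) We have $\frac12\le\psi'\le1$. Moreover, $\psi(x)=x-O(x^2)$ as $x\to0$, and $\psi(x)=x-\log2+O(xe^{-x})$ as $x\to\infty$.

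(b) We have $n^2/(4\tau)\le\ell\le3n^2/(2\tau)$, and hence $n^2/8\le\Phi\le3n^2/2$.

(c) If $\tau\ge n^{3/2}$, then $\ell\le n^2/(2\tau)+O(n/\tau)$.

*Proof.* With $x=s\tanh(s/2)$ we have
$$\psi'(x)=\frac{\sinh s+\tanh s}{\sinh s+s},\qquad 0\le s-x\le2se^{-s}.$$
This gives (a).

The product $\Gamma=\prod_{j=1}^n\bigl(1+\frac n{\tau-n+j}\bigr)$ is at least $(1+n/\tau)^n$ and at most $\min\{4^n,e^{n^2/(\tau-n)}\}$. Using the first upper bound for $\tau<2n$ and the second otherwise gives (b).

Finally,
$$\log\Gamma\le\sum_{j=1}^n\log\frac{1+j/\tau}{1-j/\tau}=\frac{n(n+1)}\tau+O(n^4/\tau^3),$$
which gives (c). ∎

### 2.2 Two error bounds

The first bound is a discrete counterpart of Redmann's [4]. We derive it from the following known result [8, 9]. If a positive diagonal matrix $\Sigma$ satisfies $A\Sigma A^T+BB^T\prec\Sigma$ and $A^T\Sigma A+C^TC\prec\Sigma$, then truncation gives a stable model whose $h_\infty$ error is at most twice the sum of the discarded diagonal entries.

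**Proposition 2.2 (growth of the Gramians).** Let $\mathcal S$ be minimal and $a\ge1$. If $P_{\tau+1}\preceq a^2P_\tau$ and $Q_{\tau+1}\preceq a^2Q_\tau$, then
$$\|\mathcal S-\hat{\mathcal S}\|_\tau\le2a^{\tau+1}\sum_{j>r}\sigma_j .$$

*Proof.* Note that $P_{\tau+1}=AP_\tau A^T+BB^T$, and dually for $Q_{\tau+1}$. For $b>a$, the quoted result therefore applies to the balanced realization scaled to $(A/b,B/b,C/b)$. Its error system has impulse response $b^{-k-1}(h-\hat h)(k)$. Let $T_b$ be the corresponding Toeplitz matrix and $D=\operatorname{diag}(b^iI)_{i=1}^\tau$. The original error matrix is $b^2DT_bD^{-1}$, of norm at most $b^{\tau+1}\|T_b\|$. Let $b\downarrow a$. ∎

For $\tau$ of order $n^2$ this bound does not give the right exponent. The next one does.

**Proposition 2.3 (numerical radius).** Let $\mathcal S$ be minimal with $Q_\tau=I$, and let $\Omega\ge\max\{1,\omega(A)\}$. Then
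$$\|\mathcal S-\hat{\mathcal S}\|_\tau\le8\tau^2\,\Omega^{\tau-1}\sigma_{r+1}.$$

*Proof.* After an orthogonal change of coordinates, $P_\tau=\Sigma^2$. Partition the state after its first $r$ entries. Let $X_2(z)$ be the last $n-r$ rows of $(I-zA)^{-1}B$, and let $Y_2(z)$ be the last $n-r$ columns of $C(I-zA)^{-1}$. Block inversion gives
$$\sum_{k\ge0}(h-\hat h)(k+1)z^k=Y_2\Delta X_2,\qquad \Delta=I-zA_{22}-z^2A_{21}(I-zA_{11})^{-1}A_{12}.$$
Modulo $z^\tau$, power series multiply like their lower triangular Toeplitz matrices.

Each block column of the matrix of $Y_2$ has norm at most $1$. Each block row of the matrix of $X_2$ has norm at most $\sigma_{r+1}$. These two matrices therefore have norms at most $\sqrt\tau$ and $\sqrt\tau\,\sigma_{r+1}$.

Berger's power inequality [10] gives $\|M^k\|\le2\omega(M)^k$, and $\omega(A_{11})\le\omega(A)$. So each of the first $\tau$ coefficients of $\Delta$ has norm at most $8\Omega^{\tau-1}$. Multiplying the three bounds proves the claim. ∎

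## 3 Upper bound for stable systems

### 3.1 Size of the time-limited terms

Set
$$a^2=\Gamma\Bigl(1+\frac n{\tau+1}\Bigr),\qquad\text{so that}\qquad \log a\le\ell+\frac n{2\tau}. \tag{2}$$

**Lemma 3.1 (a small recurrence).** Every real stable $n\times n$ matrix $A$ is annihilated by a real polynomial $z^\tau-\sum_{k<\tau}c_kz^k$ that has all its zeros in the closed unit disc and satisfies $1+\|c\|^2\le a^2$.

The proof uses the change of variables to Schur parameters that is familiar from truncated random unitary matrices [11].

*Proof.* Let $\chi(z)=\prod_j(z-\lambda_j)$ be the characteristic polynomial of $A$. Put $q(z)=\prod_j(1-\bar\lambda_jz)$ and $d=\tau-n$.

Let $p$ be the monic polynomial of degree $d$ that minimizes $\|p\chi\|_{H^2}$. It is unique and hence real. Its zeros lie in the closed disc, because reflecting an exterior zero would reduce the norm. We take $p\chi$ as the annihilating polynomial, so $1+\|c\|^2=\|p\chi\|_{H^2}^2$.

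Let $dm$ be area measure on the unit disc $\mathbb D$ divided by $\pi$. We have $|q|=|\chi|$ on the circle and $\int|z|^{2k}dm=1/(k+1)$. Therefore
$$\|p\chi\|_{H^2}^2\le(\tau+1)\min_{f}\int|fq|^2dm=(\tau+1)\frac{D_{d+1}}{D_d}. \tag{3}$$
Here $f$ ranges over the monic polynomials of degree $d$, and $D_k$ is the Gram determinant of $1,\dots,z^{k-1}$ in $L^2(|q|^2dm)$, with $D_0=1$.

Let $\mathcal M_k$ be the set of monic complex polynomials of degree $k$ with zeros $z_1,\dots,z_k\in\mathbb D$, and write $f^*(z)=\prod_i(1-\bar z_iz)$. The map from zeros to coefficients is $k!$ to one, with real Jacobian $\prod_{i<j}|z_i-z_j|^2$. Andréief's identity gives
$$D_k=\frac1{k!}\int_{\mathbb D^k}\prod_{i<j}|z_i-z_j|^2\prod_i|q(z_i)|^2dm(z_i)=\pi^{-k}\int_{\mathcal M_k}\prod_{j=1}^n|f^*(\lambda_j)|^2\,df,$$
where $df$ is Lebesgue measure on the coefficients.

The Schur–Cohn step $(f,\alpha)\mapsto zf-\bar\alpha f^*$ is a bijection from $\mathcal M_d\times\mathbb D$ onto $\mathcal M_{d+1}$. The new constant coefficient is $-\bar\alpha$. The remaining coefficients transform by $x\mapsto x-\bar\alpha J\bar x$, where $J$ reverses $\mathbb C^d$. This real linear map has the eigenvalues $1\pm|\alpha|$, each $d$ times, so the Jacobian is $(1-|\alpha|^2)^d$.

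The step multiplies $f^*(\lambda_j)$ by $1-\alpha b_j$, where $b_j=\lambda_jf(\lambda_j)/f^*(\lambda_j)$ has modulus at most $1$. The coefficient of $\alpha^i$ in $\prod_j(1-\alpha b_j)$ thus has modulus at most $\binom ni$. Integrating over $\alpha$ and using the Chu–Vandermonde sum,
$$\frac{D_{d+1}}{D_d}\le\sum_{i=0}^n\binom ni^2\frac{i!\,d!}{(d+i+1)!}=\frac{(\tau+n+1)!\,(\tau-n)!}{(\tau+1)!^2}=\frac{a^2}{\tau+1}.$$
Together with (3), this proves the lemma. ∎

### 3.2 The numerical radius

The function $\psi$ enters through the following matrix inequality, in which $a>1$ is arbitrary.

**Lemma 3.2 (one expanding direction).** Let $Z$ have spectral radius at most $1$. Suppose that $Z^*Z\preceq I+(a^2-1)ee^*$ for a unit vector $e$. Then $\omega(Z)\le\exp\psi(\log a)$.

*Proof.* Choose $s$ with $s\tanh(s/2)=\log a$, and put $t=\tanh(s/2)$ and $\zeta=\exp(-s)$. The hypotheses are unchanged when $Z$ is multiplied by a unimodular number. It therefore suffices to prove $Z+Z^*\preceq2\cosh s$.

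Write $Z=Z_0(I+(a-1)ee^*)$, where $Z_0$ is a contraction. Put
$$\kappa=\frac{a-1}{a+1},\qquad \varphi(z)=1+2\sum_{k\ge1}z^k\,e^*Z_0^ke .$$
Then $\operatorname{Re}\varphi>0$ on $\mathbb D$, and
$$\det(I-zZ)=\tfrac{a+1}2\,\det(I-zZ_0)\,\bigl(1-\kappa\varphi(z)\bigr).$$
So $(1-\kappa\varphi)/(1+\kappa\varphi)$ has no zeros in $\mathbb D$, has modulus less than $1$, and equals $1/a$ at the origin. Write it as $\exp(-g)$. Then
$$\kappa\varphi=\tanh(g/2),\qquad \operatorname{Re}g>0,\qquad g(0)=st .$$
By the Schwarz lemma, $g(\zeta)$ lies in the closed disc with diameter $[st^2,s]$. The radius of this disc is $\varrho=s/(1+\cosh s)<1$.

The function $\operatorname{Re}\tanh(z/2)$ attains its maximum over this disc at a boundary point $z$. Let $\phi\in(-\pi,\pi]$ be the angle of $z$ seen from the centre. The gradient is an outward normal there, so $\phi=2\arg\cosh(z/2)$. Since
$$|2\arg\cosh(z/2)|\le|\operatorname{Im}z|=\varrho|\sin\phi|,$$
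we must have $\phi=0$ and $z=s$. Hence
$$\kappa\operatorname{Re}\varphi(\zeta)\le t. \tag{4}$$

By Sz.-Nagy's theorem [12], there is a unitary operator $U$ on a larger Hilbert space whose nonnegative powers compress to those of $Z_0$. Let
$$R=(2\cosh s-U-U^*)^{-1}=\frac1{2\sinh s}\sum_{k\in\mathbb Z}\zeta^{|k|}U^k,\qquad f=e+Ue.$$
We have $(I+U)^*R(I+U)=(2+2\cosh s)R-I$. So (4) gives
$$f^*Rf=\frac{\operatorname{Re}\varphi(\zeta)}t-1\le\frac2{a-1}.$$
This says that $\frac{a-1}2ff^*\preceq R^{-1}$. Consequently
$$U+U^*+(a-1)(Uee^*+ee^*U^*)\preceq U+U^*+\tfrac{a-1}2ff^*\preceq2\cosh s .$$
The left side compresses to $Z+Z^*$. ∎

**Theorem 3.3 (upper bound).** For all $\tau>n\ge2$, we have $\log K(n,\tau)\le\Phi(n,\tau)+O(n)$.

*Proof.* Take $a$ from (2) and $c$ from Lemma 3.1. The companion matrix $Z$ with last row $c^T$ has spectral radius at most $1$ and satisfies $Z^TZ\preceq I+cc^T$. Thus Lemma 3.2 applies to it.

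If $Q_\tau=I$, the matrix $\mathcal O$ with block rows $C,CA,\dots,CA^{\tau-1}$ is an isometry, and $\mathcal OA=(Z\otimes I)\mathcal O$. Hence $\omega(A)\le\omega(Z)$. Proposition 2.3, Lemma 2.1(a) and (2) give
$$\log K(n,\tau)\le\log(8\tau^2)+\Phi+n/2 .$$
This proves the theorem for $\tau\le n^3$.

Since $A^\tau=\sum_{k<\tau}c_kA^k$, the Cauchy–Schwarz inequality gives $P_{\tau+1}\preceq a^2P_\tau$ and $Q_{\tau+1}\preceq a^2Q_\tau$. By Proposition 2.2,
$$K(n,\tau)\le2a^{\tau+1}. \tag{5}$$
For $\tau>n^3$, the logarithm of the right side is $\tau\ell+O(n)=\Phi+O(\tau\ell^2)+O(n)=\Phi+O(n)$. ∎

## 4 Lower bound

### 4.1 Prescribing an unstable reduced pole

Fix $A$ and a single output $C$, in coordinates with $Q_\tau=I$. Let $v$ be a unit vector that is cyclic for both $A$ and $A^T$. Define $H$ and $B$ by
$$H(A^T)^kv=A^kv\quad(0\le k<n),\qquad B=HC^T. \tag{6}$$
Then $H$ is nonsingular, $Hv=v$, and $AH=HA^T$ by the Cayley–Hamilton theorem. It is symmetric because
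$$\langle H(A^T)^jv,(A^T)^kv\rangle=\langle A^{j+k}v,v\rangle .$$
Such symmetrizers are classical [13]. From $A^kB=H(A^T)^kC^T$ and $Q_\tau=I$ we obtain
$$P_\tau=H^2,\qquad H=\sum_{k<\tau}A^kBCA^k. \tag{7}$$
So $(A,B,C)$ is minimal, and the $\sigma_j$ are the moduli of the eigenvalues of $H$.

**Proposition 4.1 (pole assignment by the input vector).** In this setting, suppose that
$$(\theta A+A^T)v=(1+\theta)\mu v\qquad\text{with }\theta>1,\ \mu>1 .$$
Then there is an order $1\le r<n$ with $\sigma_r=1>\sigma_{r+1}$, and the ROM of this order satisfies
$$\hat h(k)=(Cv)^2\mu^{k-1}+h_0(k),\qquad |h_0(k)|\le\|C\|\,\|B\|\qquad(k\ge1).$$

*Proof.* Put $y=Av-\mu v$, which is nonzero by cyclicity. The hypothesis says that $A^Tv-\mu v=-\theta y$. Applying $H$ gives $y=-\theta Hy$.

Thus $v$ and $y$ are eigenvectors of $H$ for the eigenvalues $1$ and $-1/\theta$. Let $\mathcal V$ be the span of the eigenvectors whose eigenvalues have modulus at least $1$, and let $r=\dim\mathcal V$. Then $v\in\mathcal V$, $y\perp\mathcal V$ and $\sigma_r=1>\sigma_{r+1}$.

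The compression $\hat A$ of $A$ to $\mathcal V$ satisfies $\hat Av=\hat A^Tv=\mu v$. It therefore splits orthogonally as $\mu\oplus A_0$. Since $v^TB=Cv$, the first summand contributes $(Cv)^2\mu^{k-1}$.

With $G=CA^\tau$, the Stein equation for $Q_\tau=I$ reads
$$A^TA=I-C^TC+G^TG. \tag{8}$$
Hence $A$, and so also $\hat A$, has at most one singular value above $1$. For $\hat A$ that singular value is $\mu$. Thus $\|A_0\|\le1$, which bounds $h_0$. ∎

As $\theta\downarrow1$, the hypothesis becomes an eigenvalue equation for the symmetric part of $A$. If the largest eigenvalue of that part exceeds $1$, is simple, and has a doubly cyclic eigenvector, then TLBT poles come arbitrarily close to the right end of the numerical range of $A$. We now need a pair $(A,C)$ for which this pole is large and its residue is not too small.

### 4.2 The shift on polynomials

Take as state space the real polynomials of degree less than $n$, with
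$$\langle p,q\rangle=\sum_{k=0}^{\tau-1}p(k)q(k),\qquad (Ap)(k)=p(k+1),\qquad Cp=p(0).$$
Then $Q_\tau=I$ and $Gp=p(\tau)$. The operator $A$ is a single Jordan block at $1$. We will make it stable at the end by a perturbation.

Let $\mu$ be the largest eigenvalue of $(A+A^T)/2$, and let $v$ be a corresponding unit eigenvector.

**Lemma 4.2.** We have
$$1+\frac{n-1}\tau\le\mu\le e^\ell,\qquad \sqrt{\Gamma-1}=\|G\|\le2\mu+3,\qquad v(\tau)^2-v(0)^2\ge\mu^2-1 .$$

*Proof.* The polynomial $p(k)=\binom k{n-1}$ satisfies $p(k+1)\ge\frac\tau{\tau-n+1}p(k)\ge0$ for $0\le k<\tau$. This gives the lower bound on $\mu$.

The monic orthogonal polynomial of degree $j$ on $\{0,\dots,\tau-1\}$ has squared norm $\prod_{i=-j}^j(\tau+i)$ times a constant depending only on $j$ [14, §2.8]. Therefore
$$1+\|G\|^2=\frac{\det Q_{\tau+1}}{\det Q_\tau}=\prod_{j=0}^{n-1}\frac{\tau+1+j}{\tau-j}=\Gamma .$$
Equation (8) now gives $\mu\le\|A\|\le e^\ell$ and $v(\tau)^2-v(0)^2=\|Av\|^2-1\ge\mu^2-1$.

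By (8) and the singular value decomposition, $A=A_1+(\|A\|-1)xy^T$ with a contraction $A_1$ and unit vectors $x,y$. Since $\operatorname{tr}A=n\ge\operatorname{tr}A_1$, we have $x^Ty\ge0$. The symmetric part of $xy^T$ then has an eigenvalue at least $\frac12$, so $\mu\ge(\|A\|-3)/2$. Finally, $\|G\|\le\|A\|$ because $Gp=(Ap)(\tau-1)$. ∎

Together with Lemma 2.1(b), this gives
$$\mu\le e^{O(n)},\qquad \tau(\mu-1)\le\tau\ell e^\ell\le e^{O(n)}. \tag{9}$$

**Proposition 4.3 (pole and residue).** For all sufficiently large $n$ and all $\tau>n$, the eigenvalue $\mu$ is simple, $\deg v=n-1$, and
$$\tau\log\mu\ge\Phi-O(n),\qquad v(0)^2\ge e^{-O(n)}(\mu-1).$$

*Proof.* **Step 1: generating functions.** Put $w=1/(1-z)$ and
$$f=(z+z^{-1}-2\mu)\sum_{k\ge0}v(k)z^k-\frac{v(0)}z,\qquad g=(z+z^{-1}-2\mu)\sum_{k\ge0}v(\tau+k)z^k-\frac{v(\tau)}z .$$
These rational functions are bounded at infinity. Their only pole is at $z=1$, and it has order $\deg v+1$ because $\mu>1$. So they are polynomials in $w$ of degree $\deg v+1\le n$. Moreover,
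$$f-z^\tau g=\sum_{k<\tau}\bigl(v(k+1)z^k+v(k)z^{k+1}-2\mu v(k)z^k\bigr).$$
The eigenvalue equation says that the coefficient sequence on the right annihilates all polynomials of degree less than $n$. Equivalently,
$$f-z^\tau g=O\bigl((z-1)^n\bigr)\qquad(z\to1). \tag{10}$$

The pairs of polynomials in $w$ of degree at most $n$ that satisfy (10) form a space of dimension two. Indeed, multiplication by $(1-z)^n$ turns (10) into $2n$ independent Vandermonde conditions on the coefficients of the $2n+2$ distinct powers $z^0,\dots,z^n,z^\tau,\dots,z^{\tau+n}$.

The classical integrals for the Padé approximants of a power provide a basis. Let $Y$ have the beta density proportional to $y^{n-1}(1-y)^{\tau-n}$ on $(0,1)$, and define
$$M(w)=\mathbb E(1-wY)^n,\qquad N(w)=\mathbb E\bigl[wY(1-wY)^{n-1}\bigr].$$
Up to the normalizing constant of the density,
$$(1-z)^nM(w)=\int_0^1(t-z)^n(1-t)^{n-1}t^{\tau-n}\,dt .$$
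The part over $[z,1]$ is $O((1-z)^{2n})$. With the same normalization, the substitution $t=z(1-y)$ turns the part over $[0,z]$ into $(-1)^{n-1}z^\tau(1-z)^nN(1-w)$.

So $\bigl(M(w),(-1)^{n-1}N(1-w)\bigr)$ satisfies (10). Replacing $z$ by $1/z$ replaces $w$ by $1-w$ and gives a second pair, with $M$ and $N$ interchanged. Hence, for some real $\alpha,\beta$ that are not both zero,
$$f=\alpha M(w)+\beta N(w),\qquad (-1)^{n-1}g=\alpha N(1-w)+\beta M(1-w).$$

**Step 2: simplicity and degree.** Write $\mu=\cosh s$ with $s>0$, and put
$$\zeta=e^{-s},\qquad \nu=\frac\zeta{1-\zeta},\qquad \xi=1+\nu Y,\qquad \eta=1-(1+\nu)Y .$$
Note that $|\eta|\le\xi$. Define
$$M_+=\mathbb E\xi^n,\quad N_+=\nu\,\mathbb E[Y\xi^{n-1}],\quad M_-=\mathbb E\eta^n,\quad N_-=(1+\nu)\,\mathbb E[Y\eta^{n-1}].$$
Then $M_+-N_+=\mathbb E\xi^{n-1}$ and $M_-+N_-=\mathbb E\eta^{n-1}$.

The points $z=\zeta$ and $z=1/\zeta$ correspond to $w=1+\nu$ and $w=-\nu$. At both points $zf=-v(0)$ and $zg=-v(\tau)$. Therefore
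$$-v(0)=\zeta(\alpha M_-+\beta N_-)=\zeta^{-1}(\alpha M_+-\beta N_+), \tag{11}$$
$$(-1)^nv(\tau)=\zeta(\beta M_+-\alpha N_+)=\zeta^{-1}(\beta M_-+\alpha N_-). \tag{12}$$
Since $|M_-|\le M_+$ and $\zeta|N_-|\le N_+$, equation (11) gives $\beta\ne0$ and
$$\gamma:=\frac\alpha\beta=\frac{N_++\zeta^2N_-}{M_+-\zeta^2M_-}>0 .$$
The denominator exceeds the numerator by $\mathbb E\xi^{n-1}-\zeta^2\mathbb E\eta^{n-1}>0$, so $\gamma<1$.

The linear map $v\mapsto f$ is injective, and $\gamma$ determines $f$ up to scale. Hence $\mu$ is simple. The coefficient of $w^n$ in $f$ is $(-1)^n(\alpha-\beta)\mathbb EY^n\ne0$, so $\deg v=n-1$.

**Step 3: positivity of $M_-$ and $N_-$.** For large $n$,
$$\frac1\nu=e^s-1\ge\frac{3n+1}{\tau-n}. \tag{13}$$
For $\tau\ge10n$ this follows from $(e^s-1)^2\ge2(\mu-1)\ge2(n-1)/\tau$. For $\tau<10n$ it follows from $2e^s+3\ge\sqrt{\Gamma-1}$ and $\Gamma\ge e^{n/20}$.

Up to positive factors, $M_-$ and $N_-$ are the integrals
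$$\int_0^1(t-\zeta)^i(1-t)^jt^{\tau-n}\,dt,\qquad (i,j)=(n,n-1),\ (n-1,n).$$
Pair $t\in(0,\zeta)$ with $t'\in(\zeta,1)$ through $(1-t)(1-t')=(1-\zeta)^2$. With $\varrho=(1-\zeta)/(1-t)<1$,
$$t'-\zeta=\varrho(\zeta-t),\qquad 1-t'=\varrho^2(1-t),\qquad |dt'|=\varrho^2\,dt .$$
The contribution at $t'$, divided by the modulus of the contribution at $t$, is thus greater than $\varrho^{3n+1}(\zeta/t)^{\tau-n}$. This is at least $1$, because $t^{\tau-n}(1-t)^{3n+1}$ increases on $(0,\zeta)$ by (13). Hence $M_->0$ and $N_->0$.

**Step 4: the residue.** From (11), (12) and $0<\gamma<1$,
$$\Bigl|\frac{v(0)}{v(\tau)}\Bigr|=\zeta^2\,\frac{\gamma M_-+N_-}{M_-+\gamma N_-}\ge\zeta^2\gamma .$$
The inequality $\xi^n-\eta^n\le n(\xi-\eta)\xi^{n-1}$ gives $\zeta^2(M_+-M_-)\le2nN_+$. Since $\xi$ increases with $Y$ and $\mathbb EY=n/(\tau+1)$, Chebyshev's correlation inequality gives $M_+/N_+\le1+(\tau+1)/(n\nu)$. Also $(1-\zeta^2)/\nu\le4(\mu-1)$. Consequently
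$$\frac1\gamma\le\frac{(1-\zeta^2)M_++\zeta^2(M_+-M_-)}{N_+}\le2n+1+\frac{4(\tau+1)(\mu-1)}n .$$
By (9) and $\zeta\ge1/(2\mu)$, we get $\zeta^2\gamma\ge e^{-O(n)}$. Since $v(\tau)^2\ge\mu^2-1$, the bound on $v(0)^2$ follows.

**Step 5: the pole.** If $\tau\le n^{3/2}$, then $\ell\ge\sqrt n/4$, and Lemma 4.2 gives $\mu\ge(e^\ell-4)/2$. By Lemma 2.1,
$$\tau\log\mu\ge\Phi-O(\tau\ell e^{-\ell})=\Phi-O(1).$$

Now let $\tau>n^{3/2}$, and suppose first that $n$ is even. By (12) and Step 3,
$$e^{2s}=\frac{M_+-\gamma N_+}{M_-+\gamma N_-}\ge\frac{\mathbb E\xi^{n-1}}{\mathbb E\eta^{n-1}} .$$
Jensen's inequality gives
$$\log\mathbb E\xi^{n-1}\ge(n-1)\log\Bigl(1+\frac{\nu n}{\tau+1}\Bigr)\ge\frac{\nu\,n(n-1)}{\tau+1+\nu n}.$$
Put $m=(1+\nu)(n-1)$. Bernoulli's inequality gives $\eta\le(1-Y)^{1+\nu}$, and $n-1$ is odd. So
$$\mathbb E\eta^{n-1}\le\mathbb E(1-Y)^m=\prod_{i=\tau-n+1}^{\tau}\frac i{i+m}.$$
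Convexity of $i\mapsto\log(1+m/i)$ and the inequality $\log(1+x)\ge2x/(2+x)$ yield
$$-\log\mathbb E\eta^{n-1}\ge\frac{nm}{\tau-(n-1)/2+m/2}\ge\frac{(1+\nu)\,n(n-1)}{\tau+1+\nu n}.$$

Let $\ell_*=s\tanh(s/2)$. Since $1+2\nu=\coth(s/2)$, adding the two estimates gives $2\ell_*(\tau+1+\nu n)\ge n(n-1)$. As $\nu\ell_*\le\nu s\le1$,
$$\ell_*\ge\frac{n(n-3)}{2(\tau+1)} .$$
For fixed $\tau$, the number $\mu$ is nondecreasing in $n$. For odd $n$ we may therefore use this bound with $n-1$ in place of $n$.

In both cases Lemma 2.1(c) gives $\ell_*\ge\ell-O(n/\tau)$. Hence $\tau\log\mu=\tau\psi(\ell_*)\ge\Phi-O(n)$. ∎

### 4.3 Size of the full order model

It remains to exclude that the original response, or the rest of the ROM, is large enough to cancel the unstable term.

**Lemma 4.4.** For sufficiently large $n$ and $\tau>n$, the vector $v$ is cyclic for $A$ and $A^T$. The system defined by (6) satisfies
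$$\max\{\sigma_1,\ \|\mathcal S\|_\tau,\ \tau\|C\|\,\|B\|\}\le e^{O(n\log n)} .$$

*Proof.* Let $m_0=\sum_{k<\tau}v(k)$. Testing the eigenvalue equation against the constant polynomial gives $v(\tau)-v(0)=2(\mu-1)m_0$. The last inequality of Lemma 4.2 then gives
$$|m_0|\ge\frac{\mu+1}{4\|G\|}.$$
This is at least $1/12$. For $\tau\ge n^2$ we also have $\|G\|^2=e^{2\ell}-1=O(n^2/\tau)$. So for every $\tau>n$,
$$\sqrt\tau/|m_0|=O(n). \tag{14}$$
As $A$ is a single Jordan block, $m_0\ne0$ makes $v$ cyclic for $A^T$, and $\deg v=n-1$ makes it cyclic for $A$.

Write $\|\cdot\|_\infty$ for the maximum on $[0,2\tau]$, and let $d=\lfloor\tau/n\rfloor\ge\tau/(2n)$. For any state $p$, one of the $d$ disjoint progressions $\{i+dj:0\le j<n\}$, $0\le i<d$, carries at most $\|p\|^2/d$ of its squared norm. The Lagrange polynomials of that progression are bounded by $(4n)^{n-1}$ on $[0,2\tau]$. Hence
$$\|p\|_\infty\le e^{O(n\log n)}\tau^{-1/2}\|p\| . \tag{15}$$

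Regard $B$ as a polynomial $b$, so that $h(k+1)=b(k)$. Let $D$ denote differentiation. By (7), the identity $Hv=v$ reads
$$v=m(\tau D)\,b,\qquad m(x)=\sum_{k<\tau}v(k)e^{kx/\tau}=\sum_{i\ge0}m_ix^i .$$
Here $|m_i|\le\sqrt\tau$. By (14), the first $n$ Taylor coefficients of $1/m$ have modulus at most $e^{O(n\log n)}\tau^{-1/2}$. Markov's inequality gives $\|\tau Dp\|_\infty\le n^2\|p\|_\infty$. Together with (15),
$$\|b\|_\infty\le e^{O(n\log n)}/\tau .$$

By (7), $(Hp)(i)=\sum_{k<\tau}b(i+k)p(k)$. So both $\sigma_1=\|H\|$ and $\|\mathcal S\|_\tau$ are at most $\tau\|b\|_\infty$. Finally, $\|B\|\le\sqrt\tau\,\|b\|_\infty$, and (15) bounds $\|C\|$. ∎

### 4.4 The worst-case error

We can now combine the two bounds.

**Theorem 4.5.** There are absolute constants $c_0$ and $n_0$ such that, for all $n\ge n_0$ and $\tau>n$,
$$e^{\Phi(n,\tau)-c_0n}\le K(n,\tau)\le e^{\Phi(n,\tau)+c_0n}.$$
Moreover, there are a minimal single-input single-output system of order $n$, with diagonal $A$ having distinct eigenvalues in $(0,1)$, and an order $1\le r<n$ with $\sigma_r>\sigma_{r+1}$, such that
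$$\|\mathcal S-\hat{\mathcal S}\|_\tau\ge e^{\Phi-c_0n}\sum_{j>r}\sigma_j$$
and
$$\|\mathcal S-\hat{\mathcal S}\|_\tau\ge e^{\Phi-c_0n\log n}\max\{\sigma_1,\|\mathcal S\|_\tau\}.$$

*Proof.* The upper bound is Theorem 3.3. For the lower bound, take $A,C,\mu,v$ from Section 4.2.

Test the Toeplitz matrix of the response $v(0)^2\mu^{k-1}$ on both sides with the constant unit vector. Its norm is at least
$$\frac{v(0)^2}{\mu-1}\Bigl(\frac{\mu^\tau-1}{\tau(\mu-1)}-1\Bigr)\ge e^{\Phi-O(n)}, \tag{16}$$
by Proposition 4.3, (9) and $\Phi\ge n^2/8$.

Since $\mu$ is simple, $(\theta A+A^T)/(1+\theta)$ has a real eigenpair tending to $(\mu,v)$ as $\theta\downarrow1$. Cyclicity is an open condition, and (6) is continuous in $v$. For $\theta>1$ close enough to $1$, the estimates in (16) and Lemma 4.4 therefore persist up to a factor $2$.

Proposition 4.1 now gives an order $r$ with $\sum_{j>r}\sigma_j<n$ and
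$$\|\mathcal S-\hat{\mathcal S}\|_\tau\ge e^{\Phi-O(n)}-\tau\|C\|\,\|B\|-\|\mathcal S\|_\tau\ge e^{\Phi-O(n)}.$$
The last step holds for large $n$ because $\Phi\ge n^2/8$. With Lemma 4.4, this proves both inequalities for the Jordan block.

Finally, write $A$ in triangular form and move its diagonal entries to distinct numbers slightly below $1$. Minimality and the gap $\sigma_r>\sigma_{r+1}$ persist, and all quantities involved vary continuously. A real similarity makes the new matrix diagonal without changing the singular values or the impulse responses. ∎

The reduced order in Theorem 4.5 is produced by the construction. We do not claim the same lower bound for each prescribed $r$.

## 5 Consequences

### 5.1 Adaptive choice of the reduced order

**Corollary 5.1.** Let $n\ge n_0$, $\tau>n$ and $\epsilon_{hsv}>0$. There is a stable diagonal single-input single-output system of order $n$ for which the smallest order satisfying (1) gives
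$$\max_{1\le k\le\tau}|h(k)-\hat h(k)|\ge\frac{e^{\Phi-c_0n}}{2\tau}\,\epsilon_{hsv}.$$

*Proof.* Scale $B$ in Theorem 4.5 so that equality holds in (1). Since $\sigma_r>0$, no smaller order satisfies the rule. Now use $\|\mathcal S-\hat{\mathcal S}\|_\tau\le\tau\max_{k\le\tau}|h(k)-\hat h(k)|$. ∎

The same lower bound holds for the time-limited $h_2$ error of [1], which dominates this maximum.

**Remark 5.2 (short horizons).** Some restriction on the horizon is needed for any finite constant to exist. Let $\tau\ge2$ and $L>0$. Consider the finite impulse response system of order $2\tau$ with $h(k)=1$ for $1\le k<2\tau$ and $h(2\tau)=1+L$. Its Gramians are singular, with $\sigma_1=\tau$ and $\sigma_2=0$. Projection onto the single nonzero singular direction gives $\hat h(k)=(1+L/\tau^2)^{k-1}$. The error is unbounded in $L$, although the neglected sum is zero.

### 5.2 Continuous time

Define $K_c(n)$ in the same way as $K(n,\tau)$, for minimal systems with Hurwitz $A$, Gramians on $[0,T]$ and the induced $L^2(0,T)$ norm. By rescaling time, we may take $T=1$.

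**Theorem 5.3.** There is an absolute constant $c_1>0$ such that, for all sufficiently large $n$,
$$c_1n^{-5}e^{n^2/2}\le K_c(n)\le2e^{n(n+1)/2}.$$

*Proof.* For the upper bound, apply (5) to $(e^{A/\tau},\tau^{-1/2}B,\tau^{-1/2}C)$ and let $\tau\to\infty$. The Gramians converge to the continuous ones, and so do the spectral projectors. In convergent bases the reduced state matrices are $I+(\hat A+o(1))/\tau$. Thus the error responses, multiplied by $\tau$, converge uniformly on $[0,1]$, and the induced norms converge. By (2), $a^{\tau+1}\to e^{n(n+1)/2}$.

For the lower bound, let $A=d/dt$ on the polynomials of degree less than $n$ in $L^2(0,1)$, and let $Cp=p(0)$. The observability Gramian is $I$. Let $k_0$ and $k_1$ represent evaluation at $0$ and $1$. Their coefficients in the orthonormal Legendre basis are $(-1)^j\sqrt{2j+1}$ and $\sqrt{2j+1}$. Hence
$$A+A^T=k_1k_1^T-k_0k_0^T,\qquad \|k_0\|=\|k_1\|=n,\qquad |\langle k_0,k_1\rangle|=n .$$
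The symmetric part of $A$ has exactly one positive eigenvalue, $\mu=\frac n2\sqrt{n^2-1}$. Its unit eigenvector satisfies $2\mu v=v(1)k_1-v(0)k_0$. It follows that
$$\Bigl|\frac{v(0)}{v(1)}\Bigr|=n-\sqrt{n^2-1},\qquad v(1)^2-v(0)^2=2\mu,\qquad \int_0^1v=\frac1{v(1)+v(0)} .$$
So $v(0)^2\ge\frac15$ and $\bigl|\int_0^1v\bigr|\ge1/(2n)$. No Legendre coefficient of $v$ vanishes, so $v$ is cyclic for $A$ and $A^T$.

Definition (6) again gives the reachability Gramian $H^2$, because $e^{At}H=He^{A^Tt}$. For $\theta>1$ close to $1$, the proof of Proposition 4.1 splits the ROM into a pole near $\mu$ and a block $A_0$. Now $A_0+A_0^T\preceq0$, since $A+A^T$ has only one positive eigenvalue. So $e^{A_0t}$ is a contraction.

The polynomial $b=B$ solves $v=m(D)b$ with $m(x)=\int_0^1v(t)e^{tx}dt$. The Taylor coefficients of $m$ have modulus at most $1$, and $|m(0)|\ge1/(2n)$. Also $|v|\le n$ on $[0,1]$. Lagrange interpolation and Markov's inequality, used as in Lemma 4.4, give $|b|\le e^{O(n\log n)}$ on $[0,2]$.

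The original system and the block $A_0$ therefore have gains at most $e^{O(n\log n)}$. Testing the unstable term with constant functions gives, as $\theta\downarrow1$, a gain of at least
$$v(0)^2\,\frac{e^\mu-1-\mu}{\mu^2},$$
which is of order $n^{-4}e^{n^2/2}$. The neglected sum is less than $n$. A small perturbation to distinct negative eigenvalues completes the proof. ∎

In particular, any system-independent replacement for Redmann's factor $c_T$ is at least $e^{n^2/2-O(\log n)}$, and $e^{n(n+1)/2}$ is a valid one.

## 6 Conclusion

For stable minimal systems and horizons longer than the system order, the neglected time-limited singular values bound the TLBT error with no additive remainder and no assumption on the ROM. The best constant is $\exp(\Phi(n,\tau)+O(n))$, with $\Phi$ of order $n^2$. Restricting to one input, one output and a symmetric positive definite state matrix does not improve this exponent.

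The loss comes from a single unstable pole of the ROM, which the input vector can place at the edge of the numerical range. The examples have eigenvalues clustered near $1$, so they do not contradict the good behaviour observed in [1]. They show that rule (1) alone is not a useful worst-case certificate, and that it should be accompanied by an a posteriori check such as the one in [1, Proposition 2.2]. We have not determined the worst case for a prescribed reduced order, or the term of order $n$ in $\log K(n,\tau)$.
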